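\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Score}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cLP}{c_{\mathrm{LP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wid}{width}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\allowdisplaybreaks

\title[A rounding barrier for seeded graph matching]{A rounding barrier for the seeded graph matching linear program on dense graphs}
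\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fraiman and Nisenzon showed that, on sparse correlated random graphs with $n^{1-\alpha}$ unrevealed vertices, an $\ell_1$ linear program followed by projection recovers the hidden matching down to the information-theoretic threshold. We ask how far this extends beyond sparse graphs. For $\alpha>1/2$ we extend the recovery guarantee to correlated Erd\H{o}s--R\'enyi graphs of every edge density at most $1/2$. We then show that the cutoff $\alpha=1/2$ cannot be lowered.

Take edge density $1/2$ and edge correlation $\sqrt{c\log n/n}$. The information-theoretic threshold is $c=4(1-\alpha)$, and neighborhood overlap attains it. For $9/20<\alpha<1/2$ we prove that the linear program with projection has the larger sharp threshold $c=2(\sqrt\alpha+\sqrt{1-\alpha})^2$. Below this value, exact recovery is impossible for every rounding rule that sees only the optimal solutions and the two unrevealed subgraphs. Above it, projection succeeds even though every unrevealed entry of every optimum tends to zero. Both statements follow from an entrywise formula for the exact optimum.
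\end{abstract}

\maketitle

\section{Introduction}

In graph matching one observes two correlated graphs and looks for the hidden bijection between their vertices. For correlated Erd\H{o}s--R\'enyi graphs the information-theoretic threshold for exact recovery is known \cite{CK17,WXY22}. A standard algorithmic approach, going back at least to Almohamad and Duffuaa \cite{AD93}, is to minimize a norm of $AD-DB$ over doubly stochastic matrices $D$ and then round the minimizer to a permutation.

Most theory for this approach asks whether the minimizer is already close to the truth. Aflalo, Bronstein and Kimmel \cite{ABK15} gave spectral conditions under which the Frobenius relaxation is exact, and Lyzinski et al.\ \cite{Relax16} showed that it is typically not exact on correlated random graphs. For Gaussian weights, Varma, Waldspurger and Massouli\'e \cite{VWM25} and Massouli\'e et al.\ \cite{MVVW26} located the noise level at which the minimizer moves away from the true permutation. What rounding does past that point is much less understood. Fan, Mao, Wu and Xu \cite{FMWX23} analyze rounding after adding a ridge penalty and dropping nonnegativity, and \cite{MVVW26} lists the unregularized case as open.

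\subsection{Seeded graph matching}

When some correspondences are revealed, an unrevealed vertex can be identified by its edges to these seeds. This leads to a linear assignment problem \cite{LFP14}, and larger neighborhoods reduce the number of seeds required \cite{MX20}. Matching by seed edges alone is a case of database alignment, whose threshold was found by Cullina, Mittal and Kiyavash \cite{CMK18}. For Gaussian databases, Dai, Cullina and Kiyavash \cite{DCK23} studied what is lost when constraints are dropped from the assignment problem. Their relaxations have integral optima.

Fraiman and Nisenzon \cite{FN26} consider block models with parent degree $\lambda\log n$, fixed retention probability $s$, and $n^{1-\alpha}$ unrevealed vertices. They show that both neighborhood overlap and the seeded $\ell_1$ linear program (LP) with projection reach the information-theoretic threshold $\lambda s^2=1-\alpha$. Their explanation is that, when almost all vertices are seeds, the part of the objective coming from edges between unrevealed vertices is a harmless perturbation. This explanation makes no reference to sparsity, so one may hope that the LP is optimal at every density.

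\subsection{Our contribution}

We show that $\alpha=1/2$ is the limit of such a density-free extension. For $\alpha>1/2$ and any edge density at most $1/2$, the LP has the true permutation as its unique optimum down to the database alignment threshold (Theorem~\ref{th:all}). In sparse Erd\H{o}s--R\'enyi graphs this is the condition $\lambda s^2>1-\alpha$.

Our main results concern edge density $1/2$ and edge correlation $\sqrt{c\log n/n}$, with $c$ fixed. Here exact recovery is impossible for $c<4(1-\alpha)$, and neighborhood overlap achieves it for $c>4(1-\alpha)$ (Theorems~\ref{th:it} and~\ref{th:all}). Put
\[
\cLP(\alpha)=2\bigl(\sqrt\alpha+\sqrt{1-\alpha}\bigr)^2 .
\]
For $9/20<\alpha<1/2$ we prove the following.
\begin{enumerate}
\item Every optimum of the LP is, entry by entry, asymptotic to a soft thresholding of the centered overlap scores (Theorem~\ref{th:structure}).
\item If $c<\cLP(\alpha)$, then polynomially many true pairs receive weight exactly zero. No rule achieves exact recovery from the set of optimal solutions, even if it also sees both unrevealed subgraphs and has unlimited time (Theorem~\ref{th:lower}).
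\item If $c>\cLP(\alpha)$, then projection recovers the permutation exactly, although the optimum puts a vanishing fraction of its unrevealed mass on it (Theorem~\ref{th:upper}).
\end{enumerate}
Thus the threshold of the LP doubles as the number of unrevealed vertices passes $\sqrt n$: it tends to $2$ as $\alpha\downarrow1/2$ and to $4$ as $\alpha\uparrow 1/2$. Since $\cLP$ is increasing, additional seeds can also destroy recovery. At $c=3.995$ the algorithm succeeds for $\alpha=0.46$, fails for $\alpha=0.49$, and succeeds again for $\alpha=0.51$.

To our knowledge, this is the first sharp threshold for rounding an unregularized doubly stochastic relaxation of graph matching whose optimum is far from the truth. It does not contradict the sparse results of \cite{FN26}, and it does not settle the unseeded question in \cite{MVVW26}. The restriction $\alpha>9/20$ comes from our proof.

The mechanism is that the $\ell_1$ term acts like a quadratic penalty, and quadratic penalties make transport plans sparse \cite{BSR18}. The difficulty is to prove this for individual entries of a piecewise linear problem, which has no strong convexity. We use the seeds themselves as a random linear perturbation to show that the set of near-optimal solutions has small Gaussian width. This takes the place of strong convexity in a leave-one-out argument of the kind used in \cite{EK13}, carried out inside a primal--dual witness construction \cite{W09}. Related perturbation arguments for Gaussian fields appear in \cite{DEZ15}, and Chatterjee and Ray \cite{CR24} derive stability from small metric entropy of near-optimal sets. The two benchmark results, Theorems~\ref{th:it} and~\ref{th:all}, adapt arguments of \cite{CMK18}.

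\section{Setup and Notation}

Fix $\alpha\in(0,1)$. Let $m=\lfloor n^{1-\alpha}\rfloor$ and $r=n-m$. The unrevealed set is $\U=[m]$ and the revealed set is $\R=[n]\setminus\U$. We label the graphs so that the seeds are already aligned.

\begin{definition}[Seeded correlated graphs]
Draw a parent graph from $G(n,p)$. Obtain $A$ and $B'$ by keeping each parent edge with probability $s$, independently for the two graphs. Draw a uniform permutation $\pi^*$ of $\U$, extend it by the identity on $\R$, and set $B_{\pi^*(i)\pi^*(j)}=B'_{ij}$. We observe $(A,B)$. An estimator $\hat\pi$ achieves \textbf{exact recovery} if $\Prob(\hat\pi=\pi^*)\to1$.
\end{definition}

This is the model of \cite{FN26} with equal block probabilities, except that $p$ and $s$ may depend arbitrarily on $n$. Write $p_{ij}$ for the probability that a given vertex pair has value $i$ in $A$ and $j$ in $B'$, and set
\[
\kappa=\bigl(\sqrt{p_{00}p_{11}}-p_{10}\bigr)^2 .
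\]
If $p=\lambda\log n/n$ with $\lambda,s$ fixed, then $n\kappa=(1+o(1))\lambda s^2\log n$.

\begin{definition}[Dense model]
For fixed $c>0$ let $\rho=\sqrt{c\log n/n}$, $p=1/(1+\rho)$ and $s=(1+\rho)/2$. Each graph is then distributed as $G(n,1/2)$, corresponding edges have correlation $\rho$, and $\kappa=\rho^2/4$.
\end{definition}

For $u,v\in\U$ let $x_u=(2A_{uj}-1)_{j\in\R}$ and $y_v=(2B_{vj}-1)_{j\in\R}$. The overlap scores and their centered versions are
\[
\Score_{uv}=\sum_{j\in\R}A_{uj}B_{vj},\qquad W_{uv}=\frac{\ip{x_u}{y_v}}{\sqrt r}.
\]
Let $A_\U,B_\U$ be the $\U\times\U$ blocks. Let $X,Y$ be the symmetric $m\times m$ matrices with zero diagonal and off-diagonal entries $2A_{uv}-1$ and $2B_{uv}-1$.

We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product. A \emph{line} of a matrix is a row or a column. The set $\Sgn(t)$ is the subdifferential of $|\cdot|$ at $t$. An event holds \emph{whp} if its probability tends to one. We write $f\lesssim g$ or $f=\tO(g)$ if $|f|\le n^{o(1)}g$, where the factor $n^{o(1)}$ is deterministic and uniform over vertices and matrices, and $f\approx g$ if $f\lesssim g\lesssim f$. When analyzing a fixed optimization problem, we relabel $B$ so that $\pi^*$ is the identity.

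We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\eps$ is a uniform sign vector and $\|d\|_\infty\le M$, then $\ip{\eps}{d}$ is within $O(M)$ of $N(0,\|d\|^2)$ in Wasserstein-1 distance and within $O(M/\|d\|)$ in Kolmogorov distance \cite{CGS11}.
\item Let $\wid(T)=\E\sup_{z\in T}\ip{\mathsf g}{z}$, with $\mathsf g$ standard Gaussian. Then $T$ contains a $t$-net of logarithmic size $O(\wid(T)^2/t^2)$ (Sudakov). Increasing the variances of the increments of a centered Gaussian process increases its expected supremum (Sudakov--Fernique). See \cite[Chapter 7]{V18}.
\item Let $T$ be a sum of $[0,1]$-valued functions of independent variables, where each variable affects at most $K$ summands. Then $\Prob(|T-\E T|\ge t)\le2\exp(-t^2/(K(2\E T+t)))$. This is Chernoff's argument combined with Finner's inequality \cite{F92,GLSS15}.
\item A convex function $f$ of independent $[-1,1]$-valued variables satisfies $\Var f\le4\E\|\nabla f\|^2$ \cite[Theorem 3.17]{BLM13}.
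\item Independent random vectors $z_u\in\mathbb R^m$ satisfy \cite{T16}
\[
\E\Bigl\|\sum_u z_uz_u^\top\Bigr\|\le O(\log m)\Bigl(\Bigl\|\sum_u\E z_uz_u^\top\Bigr\|+\E\max_u\|z_u\|^2\Bigr).
\]
\item If $x,y$ are uniform sign vectors with independent $\rho$-correlated coordinate pairs, then for any function $f$ the mutual information between $f(x)$ and $y$ is at most $\rho^2$ times the entropy of $f(x)$ \cite{AG76}.
\end{enumerate}

\section{Description of the Algorithms}

We compare Algorithms 1 and 3 of \cite{FN26}.

\begin{algo}[Neighborhood overlap]\label{alg:overlap}
Return a permutation $\psi$ of $\U$ that maximizes $\sum_u\Score_{u\psi(u)}$.
\end{algo}

\begin{algo}[LP with projection]\label{alg:lp}
Minimize $\|A\bar D-\bar DB\|_1$ over matrices $\bar D=D\oplus I_\R$, where $D$ is a doubly stochastic $m\times m$ matrix. Given an optimum $D$, return a permutation $\psi$ of $\U$ that maximizes $\sum_uD_{u\psi(u)}$.
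\end{algo}

Our positive results hold for every choice of optimum and every way of breaking ties. Our lower bound also allows the projection step to be replaced.

\begin{definition}[Rounding rule]
A \textbf{rounding rule} is any estimator, possibly randomized, whose input consists of $A_\U$, $B_\U$ and the set of all optimal solutions of the LP.
\end{definition}

\section{Proofs of the Main Results}

We first rewrite the objective. This is the decomposition in \cite[Lemma 5]{FN26}, with both off-diagonal blocks counted.

\begin{lemma}\label{lem:objective}
Up to an additive constant, the LP objective equals
\[
\|A_\U D-DB_\U\|_1-4\ip{\Score}{D}.
\]
It has the same minimizers as
\[
F(D)=\Phi(D)-\ip WD,\qquad\text{where}\quad\Phi(D)=\frac{\|XD-DY\|_1}{2\sqrt r}.
\]
\end{lemma}

\begin{proof}
The $\R\times\R$ block is constant. For $a\in\{0,1\}$ and $t\in[0,1]$ we have $|a-t|=a+t-2at$. Hence each off-diagonal block contributes a constant minus $2\ip{\Score}{D}$. Next, $4\Score_{uv}-\sqrt rW_{uv}$ is a function of $u$ plus a function of $v$. Finally, $D$ commutes with $\one\one^\top-I$, so $A_\U D-DB_\U=(XD-DY)/2$.
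\end{proof}

\subsection{Lower Bound: Impossibility of Rounding Below the Threshold}

Until the end of the proof of Theorem~\ref{th:lower}, we work in the dense model with $9/20<\alpha<1/2$. Put
\[
k=m^2/r=n^{1-2\alpha+o(1)} .
\]
Both $k$ and $m/k^{11/2}$ grow polynomially. Fix $\eps_0>0$ so small that $\eta=n^{-\eps_0}$ satisfies
\begin{equation}\label{eq:eta}
\eta^{-100}\le\min\{k,\ m/k^{11/2}\}
\end{equation}
for large $n$. Let $\chi$ be $r^{-1/2}$ times a sum of $r$ independent uniform signs. Define $\tau,\gamma,\sigma$ and a candidate solution $D^\circ$ by
\begin{equation}\label{eq:params}
\begin{gathered}
\E(\chi-\tau)_+^2=\frac{m}{\pi r},\qquad \gamma=m\,\E(\chi-\tau)_+,\qquad \gamma\sigma=\frac m{\sqrt{\pi r}},\\
D^\circ_{uv}=(W_{uv}-\tau)_+/\gamma .
\end{gathered}
\end{equation}
By Stirling's formula, $\Prob(\chi=t)=(2+o(1))(2\pi r)^{-1/2}e^{-t^2/2}$ at the possible values with $|t|\le\log n$. The remaining values have superpolynomially small total probability. Therefore
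\[
me^{-\tau^2/2}\approx k,\qquad\tau=(1+o(1))\sqrt{2\alpha\log n},\qquad\gamma\approx k,\qquad\sigma\approx k^{-1/2}.
\]
Shifting $\tau$ by a constant changes $e^{-\tau^2/2}$ only by a factor $n^{o(1)}$.

Set aside $r_1=\lfloor r/\log^2n\rfloor$ seeds, and write $W=W^0+W^1$, where $W^1$ is their contribution.

\begin{lemma}[Scores]\label{lem:scores}
There is a deterministic $K\approx k$ such that the following hold whp.
\begin{enumerate}[label=(\alph*)]
\item $\max|W_{uv}|\le\frac12\log n$ and $\max|W^1_{uv}|\le\frac14$. Each line of $W$ has at most $K$ entries that are at least $\tau-3$.
\item Each line of $D^\circ$ has sum $1+\tO(k^{-1/2})$ and norm $\sigma(1+\tO(k^{-1/2}))$.
\item Each interval in $[\tau,\tau+3]$ of length $t\ge\eta/2$ contains $\gtrsim tk$ entries of each line of $W$.
\item For $\theta\in\{-3,1\}$, the matrix $P^\theta_{uv}=(W_{uv}-\tau-\theta)_+$ satisfies $\|P^\theta-\nu_\theta\one\one^\top\|\lesssim\sqrt k$ for a number $\nu_\theta\approx k/m$.
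\end{enumerate}
\end{lemma}

\begin{proof}
The off-diagonal entries of any one line are independent copies of $\chi$, and the diagonal entries have mean $\rho\sqrt r=O(\sqrt{\log n})$. So (a)--(c) follow from the inequalities of Hoeffding and Bernstein, with superpolynomially small failure probability. For (c) it suffices to treat a grid of intervals of length $\eta/8$.

For (d), write $f(t)=(t-\tau-\theta)_+$, $P=P^\theta$ and $\nu=\E f(\chi)$. Let $y$ be the matrix with rows $y_v$, and put $\bar P=\E[P\mid y]$. For $u\ne v$, the entry $\bar P_{uv}$ is obtained by applying the noise operator with parameter $\rho$ to $z\mapsto f(r^{-1/2}\sum_jz_j)$ and evaluating at $y_u\circ y_v$. Hence $\E(\bar P_{uv}-\nu)^2\le\rho^2\E f(\chi)^2\lesssim\rho^2k/m$. These bounds sum to $\tO(k)$, and the diagonal entries of $\bar P$ are $\tO(1)$. Thus $\|\bar P-\nu\one\one^\top\|\lesssim\sqrt k$ whp.

Now condition on a value of $y$ with $\|y\|\le2\sqrt r$, which holds whp. The rows of $P$ are independent. For a unit vector $z\ge0$, the function $x_u\mapsto\ip z{P_{u\cdot}}$ is convex, and its squared gradient is at most $4\sum_vz_v^2\one\{W_{uv}\ge\tau-3\}$. Let $N$ be the largest number of entries that are at least $\tau-3$ in a column. By (F4), after splitting a general $z$ into positive and negative parts, the sum of the covariance matrices of the rows has norm $O(\E[N\mid y])$. Since $\E N\lesssim k$ and $\E\max_u\|P_{u\cdot}\|^2\lesssim k$, (F5) and Markov's inequality give $\|P-\bar P\|\lesssim\sqrt k$ whp.
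\end{proof}

We now introduce an auxiliary problem, which will turn out to have the same solutions as the LP. Let $M=(\log n)/\gamma$ and $\Sigma=\{(u,v):W^0_{uv}\ge\tau-1\}$. Let $\B$ be the box of matrices with
\[
\gamma^{-1}\one\{W^0_{uv}\ge\tau+2\}\le D_{uv}\le M\one\{(u,v)\in\Sigma\},
\]
and define
\[
H(D)=\Phi(D)-\sum_{u,v}(W_{uv}-\tau)D_{uv}+\tfrac14\|D\one-\one\|_1+\tfrac14\|D^\top\one-\one\|_1 .
\]
On doubly stochastic matrices, $H=F+\tau m$. The box does not depend on the seeds that were set aside. On the event of Lemma~\ref{lem:scores}, we have $D^\circ\in\B$, every line of $\Sigma$ has at most $K$ elements, and every line of every $D\in\B$ has sum at most $KM\lesssim1$ and norm $\approx k^{-1/2}$.

Put $\delta=2KM\sqrt k\lesssim\sqrt k$, and define the near-optimal set
\[
\N=\{D\in\B:\ H(D)\le\min\nolimits_\B H+4\delta\}.
\]

\begin{lemma}\label{lem:frob}
Whp, every $D\in\N$ satisfies $\|D-D^\circ\|_F^2\lesssim mk^{-3/2}$.
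\end{lemma}

\begin{proof}
Condition on seed edges for which Lemma~\ref{lem:scores} holds. They are independent of $X$ and $Y$. Let
\[
\Psi(D)=\frac1{\sqrt{2\pi r}}\sum_{u,v}\sqrt{\|D_{u\cdot}\|^2+\|D_{\cdot v}\|^2}.
\]
Fix $D\in\B$. For $u\neq v$, delete the terms $w\in\{u,v\}$ from $(XD-DY)_{uv}=\sum_w(X_{uw}D_{wv}-D_{uw}Y_{wv})$. This changes the sum by $O(M)$, and the remaining signs are independent and uniform. The $m$ entries with $u=v$ are $\tO(1)$. By (F1),
\[
|\E\Phi(D)-\Psi(D)|\lesssim(m^2M+m)/\sqrt r\lesssim mk^{-1/2}.
\]
Changing $X$ and $Y$ at one vertex pair changes $\Phi(D)$ by $\tO(r^{-1/2})$. By McDiarmid's inequality, a deviation of $mk^{-1/2}$ has probability at most $2\exp(-m^2k^{-2}n^{-o(1)})$. A grid of mesh $n^{-10}$ in $\B$ has $\exp(\tO(mk))$ points. By \eqref{eq:eta}, a union bound gives $|\Phi-\Psi|\lesssim mk^{-1/2}$ on all of $\B$ whp.

By Lemma~\ref{lem:scores}(b), both $\Psi(D^\circ)$ and $\sum(W_{uv}-\tau)D^\circ_{uv}=\gamma\|D^\circ\|_F^2$ equal $m\gamma\sigma^2+\tO(mk^{-1/2})$. So $H(D^\circ)\lesssim mk^{-1/2}$, and $H(D)\le\tO(mk^{-1/2})$ for $D\in\N$. On the other hand,
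\[
\Psi(D)\ge\frac{\gamma\sigma}2\Bigl(\sum_u\|D_{u\cdot}\|+\sum_v\|D_{\cdot v}\|\Bigr),\qquad\sum_{u,v}(W_{uv}-\tau)D_{uv}\le\gamma\ip{D^\circ}D .
\]
Replace each $\sigma$ by the norm of the corresponding line of $D^\circ$, at total cost $\tO(mk^{-1/2})$. By Cauchy--Schwarz, the column terms are then at least $\frac\gamma2\ip{D^\circ}D$. For $D\in\N$ this leaves
\begin{equation}\label{eq:angles}
\sum_u\Bigl[\frac\gamma2\bigl(\|D^\circ_{u\cdot}\|\|D_{u\cdot}\|-\ip{D^\circ_{u\cdot}}{D_{u\cdot}}\bigr)+\frac14|(D\one)_u-1|\Bigr]\lesssim mk^{-1/2}.
\end{equation}
Write $D_{u\cdot}=tD^\circ_{u\cdot}+z$ with $z\perp D^\circ_{u\cdot}$. The first term in the bracket is at least $\gamma\|D^\circ_{u\cdot}\|\|z\|^2/(4\|D_{u\cdot}\|)\gtrsim k\|z\|^2$. Comparing row sums gives $|t-1|\lesssim|(D\one)_u-1|+\sqrt k\|z\|+k^{-1/2}$. Since row sums are $\tO(1)$,
\[
k\|D_{u\cdot}-D^\circ_{u\cdot}\|^2\lesssim k\|z\|^2+|(D\one)_u-1|+k^{-1}.
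\]
Summing over $u$ and using \eqref{eq:angles} proves the lemma.
\end{proof}

The next lemma shows that $\N$ is much smaller than the ball in Lemma~\ref{lem:frob}. Its proof uses no curvature of $H$.

\begin{lemma}\label{lem:width}
Whp, $\wid(\N)^2\lesssim m\sqrt k$.
\end{lemma}

\begin{proof}
Condition on $X$, $Y$ and a value of $W^0$ for which every line of $\Sigma$ has at most $K$ elements. This fixes $\B$. The matrix $W^1$ is a sum of $r_1$ independent terms $r^{-1/2}\mathsf x\mathsf y^\top$, where $\mathsf x,\mathsf y\in\{\pm1\}^m$ are $\rho$-correlated. Draw $\ell=\lceil\sqrt r\rceil$ further independent terms of this kind, with sum $V=r^{-1/2}\sum_{i\le\ell}\mathsf x_i\mathsf y_i^\top$.

Let $D^+$ be a minimizer of $H-\ip V\cdot$ on $\B$, chosen as a function of $W^1+V$. Every $D\in\N$ satisfies
\[
\ip VD\le\ip V{D^+}+H(D)-H(D^+)\le\ip V{D^+}+4\delta .
\]
The $r_1+\ell$ terms are exchangeable and $\|D^+\|_1\lesssim m$, so
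\[
\E\ip V{D^+}=\frac\ell{r_1+\ell}\,\E\ip{W^1+V}{D^+}\lesssim\frac{\ell m}r\lesssim\sqrt k .
\]
Therefore $\E\sup_{D\in\N}\sum_i\mathsf x_i^\top D\mathsf y_i\le\tO(\sqrt{rk})=\tO(m)$.

We may generate each coordinate of $\mathsf x_i$ by copying that of $\mathsf y_i$ with probability $\rho$ and using an independent uniform sign otherwise. Using the independent signs everywhere changes the expectation by $\tO(\rho\ell m)=\tO(m)$. By the contraction principle, replacing these signs by standard Gaussians costs at most the expected maximum of $\ell m$ absolute Gaussians, a factor $\tO(1)$. Thus, for independent standard Gaussian vectors $\mathsf g_i$,
\[
\E\sup_{D\in\N}\sum_{i\le\ell}\mathsf g_i^\top D\mathsf y_i\lesssim m .
\]
Since $K\lesssim n^{1/10}$, whp $|\sum_i\mathsf y_{iv}\mathsf y_{iv'}|\le\ell/(2K)$ for all $v\ne v'$. This event is independent of $\N$. On it, $\sum_i\|\Delta\mathsf y_i\|^2\ge\frac\ell2\|\Delta\|_F^2$ for every $\Delta$ supported on $\Sigma$. By Sudakov--Fernique, the expectation over the $\mathsf g_i$ is then at least $\sqrt{\ell/2}\,\wid(\N)$. Off this event it is nonnegative. Hence $\E\wid(\N)\lesssim m/\sqrt\ell\le\sqrt m\,k^{1/4}$, and Markov's inequality finishes the proof.
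\end{proof}

We also need a local limit estimate at the scale of a single entry of $D$, where the error in (F1) is too large. Let $\varphi$ be the density of $N(0,\sigma^2)$.

\begin{lemma}\label{lem:local}
Assume the event of Lemma~\ref{lem:scores}. Let $d\in[0,M]^m$ be within Euclidean distance $2k^{-5/8}$ of a line $d^\circ$ of $D^\circ$, and let $\eps$ be a uniform sign vector. For every interval $J$ with center $z$ and length $|J|\lesssim1/k$,
\[
\Prob(\ip\eps d\in J)=|J|\varphi(z)+\tO(\eta k^{-1/2}).
\]
\end{lemma}

\begin{proof}
We have $\|d\|=\sigma(1+\tO(k^{-1/8}))$, so the claim holds for a $N(0,\|d\|^2)$ variable. Put $T=\gamma/\eta$. By Esseen's smoothing inequality \cite[XVI.3]{Feller}, the Kolmogorov distance between this variable and $\ip\eps d$ is at most a constant times
\[
\int_0^T\Bigl|\prod_i\cos(\omega d_i)-e^{-\omega^2\|d\|^2/2}\Bigr|\frac{d\omega}\omega+\frac1{T\|d\|}.
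\]
The last term is $\tO(\eta k^{-1/2})$. For $\omega\le1/M$, the absolute value is at most $\omega^4M^2\|d\|^2e^{-\omega^2\|d\|^2/2}$. This range contributes $O(M^2/\|d\|^2)\lesssim1/k$.

For $1/M\le\omega\le T$, let $\theta=\min\{1,\gamma/(2\omega)\}\ge\eta/2$. By Lemma~\ref{lem:scores}(c), there are $\gtrsim\eta k$ indices with $\gamma d_i^\circ\in[\theta,2\theta]$. For these, $\omega d_i^\circ\in[1/\log n,1]$. Applying the sine entrywise,
\[
\|\sin(\omega d)\|\ge\|\sin(\omega d^\circ)\|-2Tk^{-5/8}\gtrsim\sqrt{\eta k}.
\]
Since $|\cos t|\le e^{-\sin^2(t)/2}$, the product is superpolynomially small in this range. So is the Gaussian term.
\end{proof}

The subgradients of $\Phi$ at $D$ are the matrices
\[
G=\frac{XZ-ZY}{2\sqrt r},\qquad Z_{uv}\in\Sgn\bigl((XD-DY)_{uv}\bigr).
\]
Define $g(t)=m/\sqrt{2\pi r(\sigma^2+t^2)}$. By \eqref{eq:params}, $g(\sigma)=\gamma/2$ and $|g'|=O(\gamma/\sigma)$.

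\begin{lemma}[Subgradients]\label{lem:grad}
Whp, for every minimizer $D$ of $H$ on $\B$, every $G\in\partial\Phi(D)$ and all $u,v\in\U$,
\[
G_{uv}=\bigl(g(\|D_{u\cdot}\|)+g(\|D_{\cdot v}\|)\bigr)D_{uv}+\tO(\eta).
\]
\end{lemma}

\begin{proof}
Transposing $D$ exchanges the roles of the two graphs. So it suffices to prove
\begin{equation}\label{eq:goal}
(XZ)_{uv}=\frac{2mD_{uv}}{\sqrt{2\pi(\sigma^2+\|D_{\cdot v}\|^2)}}+\tO(\Lambda),\qquad\Lambda=\eta mk^{-1/2}=\eta\sqrt r.
\end{equation}
Condition throughout on seed edges for which Lemma~\ref{lem:scores} holds.

\emph{Step 1: a Gaussian average.} Fix $u,v$. Let $\mathcal G$ be a grid of mesh $n^{-10}$ in the vectors of $[0,M]^m$ supported on column $v$ of $\Sigma$. It has $\exp(\tO(k))$ elements. For $\beta\in\mathcal G$ and $w\ne u$, put $z_w(\beta)=\sum_{i\ne u}X_{wi}\beta_i$. For $w$ outside column $v$ of $\Sigma$, these variables are independent, and each is within $O(M)$ of $N(0,\|\beta\|^2)$ in Wasserstein distance. The function $\varphi$ is bounded by $1/\sigma$ and is $\sigma^{-2}$-Lipschitz. Hoeffding's inequality gives, with failure probability $\exp(-\Omega(\eta^2m))$,
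\begin{equation}\label{eq:average}
\sum_{w\ne u}\varphi(z_w(\beta))=\frac m{\sqrt{2\pi(\sigma^2+\|\beta\|^2)}}+\tO(\eta m/\sigma).
\end{equation}
So whp \eqref{eq:average} holds for all $u$, $v$ and $\beta\in\mathcal G$.

\emph{Step 2: leaving out two stars.} Let $H^{uv}$ be obtained from $H$ by setting row and column $u$ of $X$, and row and column $v$ of $Y$, to zero. Each of these at most $4m$ entries affects $\Phi$ by at most $KM/(2\sqrt r)$, so $|H-H^{uv}|\le\delta$ on $\B$. The set
\[
\N^{uv}=\{D\in\B:H^{uv}(D)\le\min\nolimits_\B H^{uv}+2\delta\}
\]
therefore contains every minimizer of $H$ on $\B$ and is contained in $\N$. In particular, whp all the sets $\N^{uv}$ satisfy the bounds of Lemmas~\ref{lem:frob} and~\ref{lem:width} simultaneously.

Fix $u,v$, and condition on all entries of $X,Y$ that were not set to zero. They determine $\N^{uv}$ and the $z_w(\beta)$. Assume that $\N^{uv}$ satisfies the two bounds and that \eqref{eq:average} holds. We show that \eqref{eq:goal} then fails with superpolynomially small conditional probability, which permits a union bound over $u,v$. Under this conditioning, the signs $Y_{iv}$, $i\neq v$, are independent with means in $[-\rho,\rho]$. Given these too, the same is true of the signs $X_{uw}$, $w\ne u$. This includes the case $u=v$.

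\emph{Step 3: discretization.} By (F2), $\N^{uv}$ contains a net of squared Frobenius radius $\eta^3mk^{-7/2}$ and logarithmic size $\tO(\eta^{-3}k^4)$. Put $h=\eta/k$. Given a minimizer $D$, choose a closest $D'$ in the net, and choose $\beta\in\mathcal G$ with $\|\beta-D_{\cdot v}\|_1\le h$. The number of rows $w$ with $\|D_{w\cdot}-D'_{w\cdot}\|_1>h$ is at most $K\|D-D'\|_F^2/h^2\lesssim\Lambda$. Set
\[
\zeta_w=z_w(\beta)-\sum_iD'_{wi}Y_{iv}.
\]
For every other $w\ne u$, the number $X_{uw}(XD-DY)_{wv}$ is within $2h$ of $\beta_u+X_{uw}\zeta_w$. Hence, for every admissible $Z$,
\begin{equation}\label{eq:sandwich}
T(\beta_u-3h)-\tO(\Lambda)\le(XZ)_{uv}\le T(\beta_u+3h)+\tO(\Lambda),
\end{equation}
where $T(t)=\sum_{w\ne u}\sgn(t+X_{uw}\zeta_w)$.

\emph{Step 4: concentration.} Fix $D'$, $\beta$ and $t=\beta_u\pm3h$, so that $|t|\lesssim1/k$. Let $f(\zeta)=\frac12(\sgn(t+\zeta)+\sgn(t-\zeta))$. This is $\sgn(t)$ times a function lying between the indicators of $(-|t|,|t|)$ and $[-|t|,|t|]$. Given $Y$, the mean of $T(t)$ is $\sum_wf(\zeta_w)+O(\rho m)$, and $\rho m\le\Lambda$. By Hoeffding's inequality, $T(t)$ is within $\Lambda$ of this mean except with probability $2\exp(-\eta^2m/(2k))$.

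Each $\zeta_w$ depends on at most $K$ of the signs $Y_{iv}$. Making them uniform changes $\E f(\zeta_w)$ by $O(K\rho)\lesssim\eta k^{-1/2}$. The coefficient vector of these signs is $D'_{w\cdot}$ with coordinate $v$ set to zero. If $\|D'_{w\cdot}-D^\circ_{w\cdot}\|\le k^{-5/8}$, Lemma~\ref{lem:local} therefore gives
\[
\E f(\zeta_w)=2t\varphi(z_w(\beta))+\tO(\eta k^{-1/2}).
\]
By the bound of Lemma~\ref{lem:frob}, there are only $\tO(mk^{-1/4})$ other rows. For those, both $\E f(\zeta_w)$ and $2t\varphi(z_w(\beta))$ are $\tO(k^{-1/2})$, by (F1) and $\|D'_{w\cdot}\|\approx k^{-1/2}$. Together with \eqref{eq:average}, this gives
\begin{equation}\label{eq:mean}
\sum_{w\ne u}\E f(\zeta_w)=\frac{2mt}{\sqrt{2\pi(\sigma^2+\|\beta\|^2)}}+\tO(\Lambda)\lesssim mk^{-1/2}.
\end{equation}
Each $Y_{iv}$ affects at most $K$ of the $\zeta_w$. By (F3), $\sum_wf(\zeta_w)$ is within $\Lambda$ of its mean except with probability $2\exp(-\eta^2mk^{-3/2}n^{-o(1)})$.

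There are $\exp(\tO(\eta^{-3}k^4))$ triples $(D',\beta,t)$. By \eqref{eq:eta}, $\eta^2mk^{-3/2}$ exceeds $\eta^{-3}k^4$ by a polynomial factor, so the estimates hold for all triples at once. Substitute \eqref{eq:mean} into \eqref{eq:sandwich}. Since $t=D_{uv}+O(h)$ and $\|\beta\|=\|D_{\cdot v}\|+O(h)$, we obtain \eqref{eq:goal}.
\end{proof}

We can now describe the optimum of the original LP.

\begin{theorem}\label{th:structure}
Consider the dense model with $9/20<\alpha<1/2$ and any fixed $c>0$. Define $\tau$ and $\gamma$ by \eqref{eq:params}. There is $\eps>0$ such that whp every optimal solution $D$ of the LP satisfies
\[
\max_{u,v\in\U}\bigl|\gamma D_{uv}-(W_{uv}-\tau)_+\bigr|\le n^{-\eps},
\]
and $D_{uv}=0$ whenever $W_{uv}\le\tau-1$. In particular, $\max D_{uv}\le n^{-(1-2\alpha)+o(1)}$.
\end{theorem}

\begin{proof}
Work on the events of the preceding lemmas. Let $D$ be any minimizer of $H$ on $\B$, and put $\Delta=D-D^\circ$. We prove the conclusions for $D$, and then identify these minimizers with the optima of the LP.

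\emph{Step 1: optimality conditions.} There are $G\in\partial\Phi(D)$ and numbers $a_u\in\frac14\Sgn((D\one)_u-1)$ and $b_v\in\frac14\Sgn((D^\top\one)_v-1)$ such that
\[
\Gamma_{uv}=G_{uv}-(W_{uv}-\tau)+a_u+b_v
\]
satisfies $\Gamma_{uv}(D'_{uv}-D_{uv})\ge0$ for all $D'\in\B$. The numbers $\Gamma^\circ_{uv}=\gamma D^\circ_{uv}-(W_{uv}-\tau)=(\tau-W_{uv})_+$ satisfy $\Gamma^\circ_{uv}\Delta_{uv}\ge0$. Hence
\begin{equation}\label{eq:mono}
(\Gamma_{uv}-\Gamma^\circ_{uv})\Delta_{uv}\le0\qquad\text{for all }u,v.
\end{equation}
Let $e_u=\sqrt k\|\Delta_{u\cdot}\|$ and $e'_v=\sqrt k\|\Delta_{\cdot v}\|$. By Lemmas~\ref{lem:scores}(b) and~\ref{lem:grad},
\begin{equation}\label{eq:expand}
\Gamma_{uv}-\Gamma^\circ_{uv}=\gamma\Delta_{uv}+a_u+b_v+\tO(\eta+e_u+e'_v).
\end{equation}
If $W_{uv}>\tau+1$, then $D^\circ_{uv}$ is at distance at least $3/(4\gamma)$ from both ends of the interval that $\B$ allows for this entry. So either $\gamma|\Delta_{uv}|\ge3/4\ge|a_u+b_v|$, or $D_{uv}$ is interior and $\Gamma_{uv}=\Gamma^\circ_{uv}=0$. In both cases,
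\begin{equation}\label{eq:potential}
|a_u+b_v|\lesssim\eta+k|\Delta_{uv}|+e_u+e'_v\qquad\text{if }W_{uv}>\tau+1 .
\end{equation}

\emph{Step 2: most lines.} Square \eqref{eq:potential} and sum with the weights $P^1_{uv}$. Using Lemma~\ref{lem:frob},
\[
\sum_{u,v}P^1_{uv}(a_u+b_v)^2\lesssim mk\eta^2+k^2\|\Delta\|_F^2\lesssim mk\eta^2 .
\]
The matrix with entries $(a_u+b_v)^2$ is a sum of three rank-one matrices with bounded entries. By Lemma~\ref{lem:scores}(d), replacing each $P^1_{uv}$ by $\nu_1$ changes the sum by $\tO(m\sqrt k)$. So $m^{-2}\sum(a_u+b_v)^2\lesssim\eta^2$.

Let $\bar a$ be the mean of the $a_u$, and set $\tilde a_u=a_u-\bar a$ and $\tilde b_v=b_v+\bar a$. The last bound says that $\|\tilde a\|^2+\|\tilde b\|^2\lesssim m\eta^2$. Let $\xi\in\mathbb R^{2m}$ list the numbers $\xi_u=e_u^2+\tilde a_u^2$ and $\xi'_v=(e'_v)^2+\tilde b_v^2$. Its entries are $\tO(1)$ and their mean is $\tO(\eta^2)$. Hence $\|\xi\|\lesssim\eta\sqrt m$.

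\emph{Step 3: all lines.} Fix $u$ and put $\theta^2=\eta^2+k^{-1}\sum_{v:(u,v)\in\Sigma}\xi'_v$. Lemma~\ref{lem:grad} also gives
\[
\Gamma_{uv}-\Gamma^\circ_{uv}=\bigl[g(\|D_{u\cdot}\|)D_{uv}-g(\|D^\circ_{u\cdot}\|)D^\circ_{uv}\bigr]+\frac\gamma2\Delta_{uv}+\tilde a_u+\tO\bigl(\eta+\sqrt{\xi'_v}\bigr).
\]
Multiply by $\Delta_{uv}$ and sum over $v$. By \eqref{eq:mono}, the total is at most zero. The bracket contributes a nonnegative amount, because $z\mapsto g(\|z\|)z$ is the gradient of a convex function, a positive multiple of $\sqrt{\sigma^2+\|z\|^2}$. Since $|\bar a|\le1/4$, we have $\tilde a_u((D\one)_u-1)\ge0$, so $\tilde a_u$ contributes at least $-\tO(k^{-1/2})$. Cauchy--Schwarz for the error term now gives $e_u^2\lesssim k^{-1/2}+\theta e_u$, and thus $e_u\lesssim\theta$.

Averaging the square of \eqref{eq:potential} over the $\gtrsim k$ columns with $W_{uv}>\tau+1$ gives $\tilde a_u^2\lesssim\theta^2$ as well. The same argument applies to columns. Since $P^{-3}\ge1$ on $\Sigma$, we have shown the entrywise inequality
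\[
\xi\lesssim\eta^2\one+Q\xi,\qquad Q=\frac1k\begin{pmatrix}0&P^{-3}\\(P^{-3})^\top&0\end{pmatrix}.
\]
The matrix $Q$ is nonnegative with row sums $\tO(1)$. So $\xi\lesssim\eta^2\one+Q^j\xi$ for every fixed $j$. By Lemma~\ref{lem:scores}(d), $Q=Q_0+Q_1$, where the entries of $Q_0$ are $\tO(1/m)$ and $\|Q_1\|\lesssim k^{-1/2}$. From $Q^j=Q_1^j+\sum_{i<j}Q^iQ_0Q_1^{j-1-i}$ we get
\[
\|Q^j\xi\|_\infty\lesssim(k^{-j/2}+m^{-1/2})\|\xi\|.
\]
Taking a constant $j$ with $k^j\ge m$ yields $\|\xi\|_\infty\lesssim\eta$. Now \eqref{eq:mono} and \eqref{eq:expand} imply
\begin{equation}\label{eq:final}
\gamma|\Delta_{uv}|\lesssim\sqrt\eta,\qquad\Gamma_{uv}=(\tau-W_{uv})_++\tO(\sqrt\eta)\qquad\text{for all }u,v .
\end{equation}

\emph{Step 4: return to the LP.} Suppose that $\bar a\ge0$; the other case is symmetric. Then $a_u=\bar a+o(1)>-1/4$ and $b_v=-\bar a+o(1)<1/4$ for all $u,v$. So all row sums of $D$ are at least one and all column sums are at most one. The totals agree, so $D$ is doubly stochastic.

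By \eqref{eq:final}, none of the bounds $M$ and $\gamma^{-1}$ in the definition of $\B$ is active at $D$. Off $\Sigma$ we have $W_{uv}<\tau-3/4$, so $\Gamma_{uv}>0$ there. Thus $\Gamma\ge0$ and $\Gamma_{uv}D_{uv}=0$ for all $u,v$. In particular, $D_{uv}=0$ when $W_{uv}\le\tau-1$.

Since $\Gamma\in\partial H(D)$, every nonnegative matrix $D'$ satisfies $H(D')\ge H(D)+\ip\Gamma{D'}$. Hence $D$ solves the LP, and every other solution $D'$ is supported on $\Sigma$. If $D'$ were outside $\B$, the last point of $\B$ on the segment from $D$ to $D'$ would minimize $H$ on $\B$ with a bound $M$ or $\gamma^{-1}$ active. We have excluded this for every minimizer. So all optima of the LP minimize $H$ on $\B$ and satisfy the conclusions.
\end{proof}

True pairs with scores below $\tau-1$ are therefore erased. We show next that the rest of the solution retains too little information to restore them.

\begin{theorem}\label{th:lower}
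Consider the dense model with $9/20<\alpha<1/2$ and $c<\cLP(\alpha)$.
\begin{enumerate}[label=(\alph*)]
\item Whp there is a set $L\subset\U$ of size $n^{\Omega(1)}$ such that $D_{u\pi^*(u)}=0$ for all $u\in L$ and all optima $D$. Consequently, whichever optimum is used, at least $|L|!$ permutations do at least as well as $\pi^*$ in the projection step.
\item Every rounding rule satisfies $\Prob(\hat\pi=\pi^*)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sqrt c<\sqrt{2\alpha}+\sqrt{2(1-\alpha)}$, we can choose $0<c_0<\min\{c,2\alpha\}$ with $(\sqrt c-\sqrt{c_0})^2<2(1-\alpha)$. Let $\rho_0=\sqrt{c_0\log n/n}$, and let $\mathcal P_\rho$ be the law of a $\rho$-correlated pair in $\{\pm1\}^r$.

Under $\mathcal P_{\rho_0}$, the variable $\log(d\mathcal P_\rho/d\mathcal P_{\rho_0})$ has mean $-(\frac12+o(1))(\sqrt c-\sqrt{c_0})^2\log n$ and variance $O(\log n)$. Let $\mathcal Q$ be $\mathcal P_{\rho_0}$ conditioned on this variable being within $\log^{2/3}n$ of its mean. Then $\mathcal Q$ is within $o(1)$ of $\mathcal P_{\rho_0}$ in total variation, and
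\[
\mathcal P_\rho=\theta\mathcal Q+(1-\theta)\mathcal Q',\qquad\theta=n^{-(\sqrt c-\sqrt{c_0})^2/2+o(1)},
\]
for some probability measure $\mathcal Q'$. Note that $m\theta=n^{\Omega(1)}$. Generate the pairs $(x_u,y_{\pi^*(u)})$ from this mixture, and call $u$ \emph{marked} if its pair is drawn from $\mathcal Q$. The marks are independent of one another and of $\pi^*$.

Because $c_0<2\alpha$, a marked vertex has $W_{u\pi^*(u)}\le\tau-1$ with probability $1-o(1)$. By independence, whp this occurs on a set $L$ of $n^{\Omega(1)}$ vertices. Theorem~\ref{th:structure} gives the first claim in (a). The second follows by permuting the images of $L$ arbitrarily, since $D\ge0$.

For (b), fix an integer $j$. Let $J$ consist of the first $j$ marked vertices, which exist whp, and let $J'=\pi^*(J)$. Whp all entries of $W$ on $J\times J'$ are at most $\tau-1$, so all optima vanish on this block. On that event, the optimal set equals the optimal set of the LP in which the block is constrained to be zero. By Lemma~\ref{lem:objective}, the latter set is determined by $J$, $J'$ and
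\[
\mathcal O=\bigl(X,\ Y,\ (W_{uv})_{(u,v)\notin J\times J'}\bigr).
\]
It suffices to bound the success probability of estimators that use these data.

Reveal in addition the marks, the restriction of $\pi^*$ to $\U\setminus J$, and the vectors $x_u$, $u\notin J$, and $y_v$, $v\notin J'$. Given these, $\pi^*|_J$ is a uniform bijection onto $J'$. Moreover, $\mathcal O$ is a function of $X$, $Y$, $(y_v)_{v\in J'}$ and $(f(x_u))_{u\in J}$, where $f(x)=(\ip x{y_v})_{v\notin J'}$. For each value of $\pi^*|_J$ we modify the law of these variables in three steps, each costing $o(1)$ in total variation.

First, replace $\mathcal Q$ by $\mathcal P_{\rho_0}$ for the $j$ pairs. Second, make $f(x_u)$ independent of $y_{\pi^*(u)}$. The entropy of $f(x_u)$ is at most $m\log(r+1)$, so by (F6) their mutual information is at most $\rho_0^2m\log(r+1)=o(1)$, and Pinsker's inequality applies. Third, make the at most $jm$ edge variables of $X$ that meet $J$ independent of their partners in $Y$. This costs $O(jm\rho^2)=o(1)$ in relative entropy.

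The resulting law does not depend on $\pi^*|_J$. Hence the success probability is at most $1/j!+o(1)$. Since $j$ is arbitrary, (b) follows.
\end{proof}

For comparison, we record the information-theoretic limit.

\begin{theorem}\label{th:it}
In the dense model with $\alpha\in(0,1)$ and $c<4(1-\alpha)$, every estimator satisfies $\Prob(\hat\pi=\pi^*)\to0$.
\end{theorem}

\begin{proof}
The optimal estimator maximizes the likelihood, which is increasing in $\sum_{i<j}(2A_{ij}-1)(2B_{\psi(i)\psi(j)}-1)$. Take $\pi^*$ to be the identity. Transposing $u$ and $v$ changes this sum by $\sqrt r(W_{uv}+W_{vu}-W_{uu}-W_{vv})$, plus a term from the unrevealed subgraphs. By Hoeffding's inequality, whp that term is $O(\sqrt{m\log n}+\rho m)=o(\sqrt r)$ for all pairs.

Put $\mu=\rho\sqrt r$, and condition on the vectors $z_u=x_u\circ y_u$. Whp the set $L=\{u:W_{uu}\le\mu/2\}$ has size $mn^{-c/8+o(1)}$, and $\|z_u+z_v\|^2=(2+o(1))r$ for all $u\ne v$. The $x_u$ remain independent and uniform, so the variables
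\[
W_{uv}+W_{vu}=r^{-1/2}\ip{x_u\circ x_v}{z_u+z_v},\qquad u<v,
\]
are pairwise independent. Each exceeds $\mu+1$ with probability $n^{-c/4+o(1)}$. The expected number of such pairs in $L$ is $m^2n^{-c/2+o(1)}\to\infty$. By Chebyshev's inequality one exists whp, and its transposition has strictly larger likelihood than $\pi^*$.
\end{proof}

\subsection{Upper Bound: Algorithmic Achievability}

We first show that ordinary projection matches the lower bound of Theorem~\ref{th:lower}.

\begin{theorem}\label{th:upper}
In the dense model with $9/20<\alpha<1/2$ and $c>\cLP(\alpha)$, Algorithm~\ref{alg:lp} achieves exact recovery.
\end{theorem}

\begin{proof}
Let $\mu=\rho\sqrt r$. Since $\sqrt c-\sqrt{2\alpha}>\sqrt{2(1-\alpha)}$, Hoeffding's inequality gives
\[
\Prob(W_{uu}<\tau+1)\le e^{-(\mu-\tau-1)^2/2}=o(1/m).
\]
For $u\ne v$, the vectors $x_u\circ y_u$, $x_v\circ y_v$ and $x_u\circ y_v$ are independent. Since $c>3.9>6(1-\alpha)$,
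\[
\Prob\bigl(W_{uv}>\tfrac12(W_{uu}+W_{vv})-1\bigr)\le e^{-(\mu-1)^2/3}=o(1/m^2).
\]
Whp none of these events occurs. Then for all $u\ne v$,
\[
(W_{uv}-\tau)_+\le\tfrac12\bigl((W_{uu}-\tau)_++(W_{vv}-\tau)_+\bigr)-1 .
\]
By Theorem~\ref{th:structure}, every optimum has $D_{uv}<\frac12(D_{uu}+D_{vv})$ for all $u\ne v$. Summing over the points moved by a permutation $\psi\ne\pi^*$ gives $\sum_uD_{u\psi(u)}<\sum_uD_{uu}$.
\end{proof}

Finally, we show that the barrier disappears when $\alpha>1/2$, at every density.

\begin{theorem}\label{th:all}
Fix $\alpha\in(0,1)$ and $\eps>0$. Let $p,s$ depend on $n$, with $ps\le1/2$ and $n\kappa\ge(1+\eps)\log m$. Then Algorithm~\ref{alg:overlap} achieves exact recovery. If $\alpha>1/2$, then whp the true permutation matrix is the unique optimum of the LP, so Algorithm~\ref{alg:lp} achieves exact recovery too.
\end{theorem}

\begin{proof}
We use the cycle generating function of \cite{CMK18} and keep track of the margin. Let $q=ps$, so that $p_{11}\ge q^2$ and $p_{00}\ge1/4$. Let $\theta=\log(p_{00}p_{11}/p_{10}^2)\in(0,\infty]$. Then $\kappa=p_{00}p_{11}(1-e^{-\theta/2})^2$. Put $t=\min\{\theta/2,t_0\}$ for a large constant $t_0$.

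For a cycle $C=(u_1,\dots,u_\ell)$ with $\ell\ge2$, let $\Delta_C=\sum_i(\Score_{u_iu_i}-\Score_{u_{i+1}u_i})$. Then $\E e^{-t\Delta_C}=(\tr T^\ell)^r$, where $T$ is the product of the $2\times2$ matrices $(p_{ij}e^{-tij})$ and $(e^{tij})$, indexed by $i,j\in\{0,1\}$. Both factors are positive semidefinite, so $T$ has nonnegative eigenvalues. Also $\tr T=1$ and
\[
\det T=p_{00}p_{11}(1-e^{-t})(1-e^{t-\theta})\ge(1-e^{-t_0})^2\kappa .
\]
Thus $\tr T^\ell\le(1-2\det T)^{\ell/2}\le e^{-\ell\det T}$. Choose $t_0$ and a constant $\eps'>0$ so that $r\det T\ge\log m+2\eps'n\kappa$ for large $n$. With $h=\eps'n\kappa/t$,
\[
\Prob(\Delta_C\le\ell h)\le m^{-\ell}e^{-\ell\eps'n\kappa}.
\]
A union bound shows that whp $\Delta_C>\ell h$ for all cycles. This proves the claim for Algorithm~\ref{alg:overlap}. By Birkhoff's theorem, it also gives
\[
\ip{\Score}{I-D}\ge h(m-\tr D)=\tfrac h2\|I-D\|_1
\]
for all doubly stochastic $D$. We have $h=\Omega(\log n)$ because $t\le t_0$. We also have $h\ge\eps'\sqrt{n\kappa}/t=\Omega(q\sqrt n)$, because $\kappa=\Omega(q^2t^2)$.

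Let $d_{\max}$ be the largest degree in $A_\U$ or $B_\U$. The map $D\mapsto\|A_\U D-DB_\U\|_1$ is $2d_{\max}$-Lipschitz for $\|\cdot\|_1$. Suppose $\alpha>1/2$, and let $\beta=(\alpha-1/2)/3$. If $mq\le n^{-\beta}$, then $d_{\max}=O(1)$ whp. Otherwise $d_{\max}\le n^{2\beta}mq=o(q\sqrt n)$ whp. In both cases $d_{\max}=o(h)$. By Lemma~\ref{lem:objective}, the objective at any $D\ne I$ exceeds its value at $I$ by at least $2(h-d_{\max})\|I-D\|_1>0$.
\end{proof}

\section{Discussion}

For $9/20<\alpha<1/2$ in the dense model, the edges between unrevealed vertices do not move the information-theoretic threshold. Yet including them in the LP raises the threshold in $c$ by a factor between $1.8$ and $2$. Their $\ell_1$ penalty spreads each row over $n^{1-2\alpha+o(1)}$ candidates and removes the true pairs with the lowest scores. Linear assignment can still recover those pairs by elimination, but the LP solution no longer distinguishes them. To close the gap, a post-processing step must look at the seed edges again.

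We have not determined the LP threshold in the dense model for $\alpha\le9/20$ or at $\alpha=1/2$. The exponent $9/20$ arises from the union bound in Lemma~\ref{lem:grad}. If Theorem~\ref{th:structure} holds for all $\alpha<1/2$, then the proof of Theorem~\ref{th:lower} shows that the LP is suboptimal for all $(2-\sqrt2)/4<\alpha<1/2$, which is the range where $\cLP(\alpha)>4(1-\alpha)$. We leave this extension open.

\begin{thebibliography}{99}

\bibitem{ABK15} Y. Aflalo, A. Bronstein and R. Kimmel. On convex relaxation of graph isomorphism. \emph{Proc. Natl. Acad. Sci. USA} 112, 2015.

\bibitem{AG76} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.

\bibitem{AD93} H. A. Almohamad and S. O. Duffuaa. A linear programming approach for the weighted graph matching problem. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 15, 1993.

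\bibitem{BSR18} M. Blondel, V. Seguy and A. Rolet. Smooth and sparse optimal transport. \emph{AISTATS}, 2018.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CR24} S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

\bibitem{CGS11} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{CK17} D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs. arXiv:1711.06783, 2017.

\bibitem{CMK18} D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. \emph{ISIT}, 2018. arXiv:1805.03829.

\bibitem{DCK23} O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459, 2023.

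\bibitem{DEZ15} J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 2015.

\bibitem{EK13} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.

\bibitem{FMWX23} Z. Fan, C. Mao, Y. Wu and J. Xu. Spectral graph matching and regularized quadratic relaxations I: Algorithm and Gaussian analysis. \emph{Found. Comput. Math.} 23, 2023.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

\bibitem{F92} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.

\bibitem{FN26} N. Fraiman and M. Nisenzon. Exact recovery for seeded graph matching. arXiv:2602.06832, 2026.

\bibitem{GLSS15} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 2015.

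\bibitem{Relax16} V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe and G. Sapiro. Graph matching: Relax at your own risk. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 38, 2016.

\bibitem{LFP14} V. Lyzinski, D. E. Fishkind and C. E. Priebe. Seeded graph matching for correlated Erd\H{o}s--R\'enyi graphs. \emph{J. Mach. Learn. Res.} 15, 2014.

\bibitem{MVVW26} L. Massouli\'e, S. M. Varma, L. Vassaux and I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.

\bibitem{MX20} E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. \emph{Random Structures Algorithms} 57, 2020.

\bibitem{T16} J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}, 2016.

\bibitem{VWM25} S. M. Varma, I. Waldspurger and L. Massouli\'e. Graph alignment via Birkhoff relaxation. Preprint, 2025.

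\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{W09} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2009.

\bibitem{WXY22} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\end{thebibliography}

\end{document}
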